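\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}

\title{The dimension limit of convex and concave additive Cox regression models with independent covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape-restricted additive Cox regression (SR-Cox) of Deng et al.\ (2021) needs no smoothing parameter and is consistent for a fixed number of covariates. We determine how fast the number $d$ of convex or concave components may grow with the sample size $n$. We assume that these covariates are independent, with densities on $[0,1]$ bounded above and below. We also assume a correctly specified model with bounded log relative risk, and standard censoring and identifiability conditions. With all observed values as candidate knots, the fitted cumulative hazards are consistent if and only if $d\log n=o(n)$. On a grid of $J$ equal cells the condition is $d\log\min(J,n)=o(n)$. The same condition makes the linear coefficients consistent. Once $d\log\min(J,n)$ exceeds a constant multiple of $n$, the model interpolates every vector with high probability. Unless the parameters are bounded in advance, the profile partial likelihood of the linear coefficients is then exactly constant. This can happen while the standard Cox estimator is still consistent.
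\end{abstract}

\section{Introduction}

A shape restriction can take the place of a smoothing parameter. Chen and Samworth (2016) used this fact to fit generalized additive models by plain maximum likelihood. Deng et al.\ (2021) carried the approach over to the Cox model. They expanded each convex or concave component in hinge functions, let an active-set algorithm discard the unneeded knots, and proved consistency on a bounded parameter space. In their simulations the linear coefficient was estimated almost as well as with a known functional form, and they recommended convex and concave shapes over monotone ones. Lang, Liu and Qin (2024) added convergence rates and semiparametric efficiency. All these results keep the number of covariates fixed.

For a growing number of covariates, Zhang, Zhou and Ye (2022) showed that the linear Cox estimator with Gaussian covariates becomes biased, and then ceases to exist, when the dimension is proportional to $n$. Sadhanala and Tibshirani (2019) obtained error bounds for additive least squares in growing dimension, with a tuning parameter. In one dimension, convex least squares spends at most a multiple of $\log n$ degrees of freedom on pure noise (Bellec, 2018). The theory of randomly rotated cones (Amelunxen et al., 2014) suggests that such costs add up over covariates. That theory does not apply here, because the hinge functions responsible for the logarithm are sparse and far from Gaussian.

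In this paper we find the exact range of dimensions to which the consistency of SR-Cox extends, for independent covariates and under the assumptions of Section 2. A component with $J$ candidate knots costs of the order of $\log\min(J,n)$ parameters. This has two consequences.
\begin{itemize}
\item The automatic removal of knots is effective. The estimator remains consistent when the total cost is $o(n)$, even if there are far more than $n$ candidate coefficients. No bound on the parameter space is needed.
\item Nothing more is possible for this estimator. If the total cost is a positive fraction of $n$, however small, the fitted cumulative hazards are inconsistent under every admissible true model, with or without a bound on the parameters. If it is a large multiple of $n$, the unbounded model gives no information on the linear coefficients.
\end{itemize}

Several tools are borrowed. The lower bound separates nearly sparse vectors from spread ones, as in Rudelson and Vershynin (2008), and replaces the spread part by Gaussian variables, as in Oymak and Tropp (2018). Geometric scales play a similar role in the work of Tikhomirov and Youssef (2017) on convex hulls of random walks. The upper bound counts chambers by the method of Kabluchko, Vysotsky and Zaporozhets (2017).

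Section 2 gives the model and the results. Section 3 constructs the basis expansion behind the lower bounds. Section 4 has two examples, and Section 5 discusses extensions and open points. The proofs are in the Appendix.

\section{Shape-restricted additive Cox regression}

\subsection{The model and the estimator}

We observe $n$ independent copies $(T_i,\delta_i,Z_i,X_i)$ of an observed time, a failure indicator, and covariates $Z\in\R^{d_z}$ and $X\in[0,1]^d$. The dimension $d_z$ is fixed, while $d$ and the distribution may depend on $n$. The hazard is
\[
\lambda(t\mid z,x)=\lambda_0(t)\exp\Big\{\beta_0^Tz+\sum_{j=1}^d r_{0j}(x_j)\Big\},
\]
and $\Lambda_0$ is the baseline cumulative hazard.

Each component is assigned one of six shapes: convex or concave, either alone or combined with increasing or decreasing. For an integer $J\ge2$, let $\cF_j$ be the functions on $[0,1]$ that have the $j$th shape and are linear on each cell $[(k-1)/J,k/J]$. For $J=\infty$, let $\cF_j$ be all functions of that shape. On the sample, this is the same as using all order statistics as knots. Each $\cF_j$ is a convex cone containing the constants. We allow $J$ to depend on $n$ and put
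\[
\nu_n=d\log\min(J,n).
\]

Let $i(1),\dots,i(n_1)$ be the subjects who fail, in time order. For $\eta\in\R^n$ define
\[
p_{ki}(\eta)=\frac{I(T_i\ge T_{i(k)})e^{\eta_i}}{\sum_l I(T_l\ge T_{i(k)})e^{\eta_l}},\qquad
\ell(\eta)=\sum_{k=1}^{n_1}\log p_{k,i(k)}(\eta),\qquad
W_i(\eta)=\sum_{k=1}^{n_1}p_{ki}(\eta).
\]
The log partial likelihood $\ell$ is concave, nonpositive, and unchanged when a constant is added to $\eta$. Its gradient is $\delta-W(\eta)$.

A parameter $(\beta,r)$ gives the predictor $\eta_i=\beta^TZ_i+\sum_jr_j(X_{ij})$. For a fixed $R\in(0,\infty]$, the parameter space is
\[
\Theta=\{(\beta,r):\ r_j\in\cF_j,\ r_j(0)=0,\ \|r_j\|_\infty\le R,\ \|\beta-\beta_0\|_2\le R\}.
\]
Deng et al.\ (2021) prove consistency with $R<\infty$, and their algorithm uses $R=\infty$. Since the supremum of $\ell$ need not be attained, an \emph{SR-Cox fit} is any $(\hat\beta,\hat r)\in\Theta$ that comes within $1/n$ of it. We write $\hat\eta$ and $\eta_0$ for the fitted and true predictors.

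The number $W_i(\hat\eta)$ is the Breslow estimate of the cumulative hazard of subject $i$ at $T_i$. We measure the error of the whole fit by
\[
D_n=\frac1n\sum_{i=1}^n\big|W_i(\hat\eta)-\Lambda_0(T_i)e^{\eta_{0i}}\big|.
\]

\subsection{Consistency and its limit}

{\bf Assumptions.} The constant $K\ge1$ does not depend on $n$.

A1). The failure and censoring times are independent given $(Z,X)$. The censoring time is at most $\tau$, and equals $\tau$ with conditional probability at least $1/K$. Also $1/K\le\Lambda_0(\tau)\le K$.

A2). The quantities $\|Z\|_2$, $\|\beta_0\|_2$ and $\sup_x|\sum_jr_{0j}(x_j)|$ are at most $K$. Each $r_{0j}$ has its assigned shape, with $r_{0j}(0)=0$ and $\|r_{0j}\|_\infty\le R$. Either $r_{0j}\in\cF_j$ for all $j$, or $J\to\infty$.

A3). The coordinates of $X$ are independent, with densities between $1/K$ and $K$.

A4). The eigenvalues of $E\{\mathrm{Cov}(Z\mid X)\}$ are at least $1/K$.

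\medskip
Below, ``with high probability'' means with probability tending to one.

\medskip
{\bf Proposition 1.} {\it Assume A1--A4. If $\nu_n/n\to0$, then $\hat\beta-\beta_0\to0$ and $D_n\to0$ in probability.}

\medskip
{\bf Proposition 2.} {\it Assume A1--A3. For every $\kappa>0$ there is $\gamma>0$ such that, if $\nu_n\ge\kappa n$, then with high probability every SR-Cox fit has $D_n\ge\gamma$.}

\medskip
Both statements also hold along subsequences. Under A1--A4, therefore,
\[
D_n\to0\ \text{in probability}\quad\Longleftrightarrow\quad d\log\min(J,n)=o(n).
\]

{\bf Proposition 3.} {\it Assume A3. There is a constant $\kappa_0$, depending only on the density bounds, with the following property. If $\nu_n\ge\kappa_0n$, then with high probability every $y\in\R^n$ can be written as
\[
y_i=\sum_{j=1}^df_j(X_{ij})\quad(i=1,\dots,n),\qquad f_j\in\cF_j,\quad \|f_j\|_\infty\le n^{-2/5}\|y\|_\infty .
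\]
On this event, if $R=\infty$, the profile partial likelihood of $\beta$ is constant, and every $\beta\in\R^{d_z}$ belongs to some SR-Cox fit.}

\section{Constructing an overfit by basis function expansions}

The lower bounds use only knots that approach one end of $[0,1]$ geometrically. From here on, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. In the proof of Proposition 1 they may also depend on $d_z$.

Let $b$ be a large integer depending on $K$. If $J<b$, put $L=1$ and $t_1=1/J$. Otherwise put $t_k=t_0b^{-k}$, where $t_0=b^{\lfloor\log_bJ\rfloor}/J$ for finite $J$ and $t_0=1$ for $J=\infty$. In that case let $L$ be the largest $k$ with $t_k\ge\max(1/J,n^{-1/10})$. The points $t_1,\dots,t_L$ are admissible knots, $t_1\ge b^{-2}$, and for large $n$
\begin{equation}\label{L}
c\log\min(J,n)\le L\le\log n .
\end{equation}

Let $g(x)=(1-x)_+$. After replacing the $j$th covariate by one minus itself if necessary, there is a sign $s_j$ such that $\cF_j$ contains the centered hinges
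\[
\psi_{jk}(x)=s_jt_k^{-1/2}\{g(x/t_k)-Eg(X_{1j}/t_k)\},\qquad k=1,\dots,L .
\]
The vector $\psi_j=(\psi_{j1},\dots,\psi_{jL})$ satisfies
\begin{equation}\label{psi}
cI\preceq\mathrm{Cov}\,\psi_j(X_{1j})\preceq CI,\qquad \sup_x\|\psi_j(x)\|_1\le Cn^{1/20}.
\end{equation}
The second bound is a geometric sum. For the first, use A3 and $(1-x)_+\le g(x)\le e^{-x}$. Before centering, the second moments lie in $[1/(3K),K]$, the mixed moments are at most $Kb^{-|k-l|/2}$, and the means are at most $Kb^{-k/2}$ in absolute value. So the covariance matrix is diagonally dominant for large $b$. If $J<b$, the single variance is at least $1/(12K)$.

Fix $\alpha>0$, put $d_0=\lceil\alpha n/L\rceil$, and suppose that $d_0\le d$. By (\ref{L}), this holds with $\alpha=c\kappa$ whenever $\nu_n\ge\kappa n$. Let $N=d_0L$, so that $N/n\to\alpha$. Let $\Psi$ be the $N\times n$ matrix with entry $\psi_{jk}(X_{ij})$ in row $(j,k)$ and column $i$, for $j\le d_0$. Define
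\[
V(u)=\max_{a\in[0,1]^N}a^T\Psi u,\qquad
\Phi(y)=\inf_{u\in\R^n}\big\{\|y-u\|_1+n^{-1/2}V(u)\big\}.
\]
If $u$ is the gradient of $\ell$, then $V(u)$ is the sum of the positive scores of these hinges, and it must be small at a fit. The next lemma shows that this forces the gradient away from a typical noise vector.

\medskip
{\bf Lemma 1.} {\it Assume A3.

(a) If $\alpha$ exceeds a constant depending only on $K$, then with high probability $V(u)\ge n\|u\|_2/\log^3n$ for all $u\in\R^n$.

(b) For every $\alpha>0$ there is $\gamma_1>0$ such that $P\{\Phi(e)\ge\gamma_1n\}\to1$, uniformly in $e\in\{-1,1\}^n$.}

\section{Illustrations}

In both examples $X$ is uniform on $[0,1]^d$ and $Z$ is an independent fair sign. The hazard is $\exp(\beta_0z-d^{-1}\sum_jx_j)$, all shapes are concave, and $R=\infty$. As in Experiment 6 of Deng et al.\ (2021), a concave model is fitted to a linear truth. With $d=1$ they saw almost no loss from doing so.

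\subsection{The choice of knots}

Censor all subjects at time 1 and take $d=\lfloor n/\sqrt{\log n}\rfloor$. With $J=\lceil\log n\rceil$, SR-Cox is consistent by Proposition 1, although it has many more than $n$ coefficients. The standard Cox estimator is also consistent. Indeed, linear functions belong to the class with $J=2$, and the proof of Proposition 1 uses only membership in the class and the inequality (\ref{basic}) below. With all order statistics as knots, however, Proposition 3 shows that with high probability all values of $\beta$ fit equally well.

\subsection{The linear coefficient at a small fraction of the sample size}

Suppose that $\nu_n\ge\kappa n$ for some $\kappa>0$, and let $\kappa_0$ be the constant for uniform covariates. Independently of everything else, censor each subject at time 1 with probability $\pi=\min\{1,\kappa/(4\kappa_0)\}$, and at time 0 otherwise. Assumptions A1--A4 hold.

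Only the $n'$ subjects of the first kind enter $\ell$. With high probability $\pi n/2\le n'\le2\pi n$, so $d\log\min(J,n')\ge\kappa n/2\ge\kappa_0n'$. Proposition 3, applied to these subjects, makes the profile likelihood constant. Hence no weaker condition than $\nu_n=o(n)$ guarantees the consistency of $\hat\beta$ in all models satisfying A1--A4.

\section{Concluding remarks}

Under our assumptions, SR-Cox with all knots can carry $o(n/\log n)$ covariates and no more. A stronger shape of the same kind does not change this. For $J=\infty$, the three propositions remain true for monotone components. They also remain true for the much smaller class of completely monotone components, by which we mean constants plus finite positive mixtures of the functions $e^{-sx}$, $s\ge0$. The proofs are unchanged: the upper bound uses only monotonicity on each side of a point, and the lower bounds work for any $g$ between $(1-x)_+$ and $e^{-x}$.

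We have not identified the best constant $\kappa_0$. We also do not claim that $\hat\beta$ is inconsistent in every model when $\nu_n/n$ has a small positive limit. Strongly dependent covariates, and grids placed at sample quantiles, are not covered.

\section{Appendix}

Replacing $T_i$ by $\Lambda_0(T_i)$ almost surely leaves the risk sets unchanged. We may therefore assume that $\lambda_0=1$ and $\tau\in[1/K,K]$. Put
\[
\rho_i=e^{\eta_{0i}},\qquad M_i=\delta_i-\rho_iT_i,\qquad \chi_i=I(T_i=\tau),
\]
and call subject $i$ a \emph{survivor} if $\chi_i=1$. Under A1 and A2 we have $c\le\rho_i\le C$ and $P(\chi_i=1\mid Z_i,X_i)\ge c$. Given the covariates, $M_i$ is bounded, with mean zero and variance at least $c$.

\subsection{Consistency proof}

Let $\cA\subset\R^n$ be the convex cone of vectors $(\sum_jf_j(X_{ij}))_{i\le n}$ with $f_j\in\cF_j$. We first show that a small change to a noise vector makes its inner product with all of $\cA$ nonpositive.

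\medskip
{\bf Lemma 2.} {\it Assume A3 and $\nu_n=o(n)$. Let $(X_i,\xi_i)$ be independent and identically distributed, with $|\xi_i|\le C$, $E(\xi_i\mid X_i)=0$ and $E\{(\xi_i)_+\mid X_i\}\ge c$. Then there is $\theta\in[0,1]^n$, a function of these pairs only, such that
\[
\sum_i(1-\theta_i)=o_p(n),\qquad \sum_i\theta_i\xi_i\eta_i\le0\quad\text{for all }\eta\in\cA .
\]}

{\bf Proof.} By the minimax theorem, the least value of $\sum_i(1-\theta_i)$ under the second condition is
\[
\min_{\theta\in[0,1]^n}\sup_{\eta\in\cA}\sum_i(1-\theta_i+\theta_i\xi_i\eta_i)=\sup_{\eta\in\cA}\sum_i\min(1,\xi_i\eta_i)=:Q .
\]
We show that $Q=o_p(n)$. By passing to subsequences we may treat two cases separately.

\emph{Case 1: $J>n^{1/10}$.} Here $d\log n=o(n)$. Suppose that the sets $\{i:\eta_i>0\}$, $\eta\in\cA$, shatter a given set $S$ of $m$ subjects. Since $\cA$ contains the constants, its restriction to $S$ meets every open orthant. Being a convex cone, the restriction is then all of $\R^S$. In particular it contains an independent Gaussian vector $y$.

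Order $S$ by the $j$th covariate. A function in $\cF_j$ is monotone on the first $a_j$ subjects and on the other $m-a_j$, for some $a_j\in\{0,\dots,m\}$, in directions fixed by the shape. Each choice of $(a_j)$ thus defines a cone of tuples $(f_1,\dots,f_d)\in\R^{md}$. Almost surely $y$ avoids the boundaries of the images of these cones under summation. So the affine space $\{\sum_jf_j=y\}$, of codimension $m$, meets the interior of one of the cones.

Fix $y$ and $(a_j)$, and condition on the membership of the $2d$ groups. By A3, the cone is a uniformly random chamber of the arrangement of hyperplanes $f_j(i)=f_j(i')$, where $i$ and $i'$ are in the same group for $j$. The absolute coefficients $w_k$ of its characteristic polynomial satisfy
\[
\sum_kw_ks^k=\prod_{\text{groups }G}s(s+1)\cdots(s+|G|-1).
\]
Zaslavsky's (1975) theorem says that the number of regions of an arrangement is the sum of these absolute coefficients. It follows that a generic affine space of codimension $m$, which meets exactly the flats of dimension at least $m$, meets $\sum_{k\ge m}w_k$ open chambers. Any other space meets no more, because a small perturbation loses none. For $s\ge1$, the fraction of chambers met is therefore at most
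\[
s^{-m}\prod_G\prod_{l=1}^{|G|}\Big(1+\frac{s-1}{l}\Big)\le s^{-m}\exp\{2ds(1+\log m)\}.
\]

Take $m=\lceil\epsilon n\rceil$ and $s=4^{1/\epsilon}$. There are at most $2^n(m+1)^d$ choices of $S$ and $(a_j)$, so with high probability no set of size $m$ is shattered. As $\epsilon$ is arbitrary, Sauer's lemma shows that there are $e^{o_p(n)}$ sets $\{i:\eta_i>0\}$. Consequently, for a fixed finite partition of $\R$ into intervals open on the left, the vectors of $\cA$ assign subjects to intervals in $e^{o_p(n)}$ ways.

Put $H=1/c$, with $c$ as in the lemma. Use the two half-lines outside $(-H,H]$, and cells of length at most $h$ inside it. If $\eta_i$ lies in a bounded cell with midpoint $x$, then $\min(1,\xi_i\eta_i)\le\xi_ix+Ch$. Otherwise
\[
\min(1,\xi_i\eta_i)\le1-H(\xi_i\,\mathrm{sign}\,\eta_i)_-,
\]
and the right side has nonpositive conditional mean. Hoeffding's inequality given the $X_i$, with a union bound over the assignments, yields $Q\le Chn+o_p(n)$. Now let $h\to0$.

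\emph{Case 2: $J\le n^{1/10}$.} Let $e_i$ be independent fair signs. Let $S_j$ be the supremum of $|\sum_ie_if(X_{ij})|$ over $f\in\cF_j$ with $Ef(X_{1j})^2\le1$. Cut $[0,1]$ at the points $2^{-k}$ and $1-2^{-k}$, $1\le k\le\lceil\log_2J\rceil$. Each resulting interval $I$ satisfies
\[
\sup_If^2\le C|I|^{-1}\int_{I^*}f^2 .
\]
For the two end intervals, $f$ is linear and we take $I^*=I$. For the others, $I^*$ is the concentric interval of twice the length. If $f$ is convex, the bound follows by averaging $2f(x)\le f(x-v)+f(x+v)$ over $0\le v\le|I|/2$, and $f(x)\ge2f((x+v)/2)-f(v)$ over $v\in I$. The concave case is symmetric.

The intervals $I^*$ have bounded overlap, and the variation of $f$ on $I$ is at most $4\sup_I|f|$. Summation by parts and the Cauchy--Schwarz inequality give $S_j^2\le C\sum_IB_I^2/|I|$. Here $B_I$ is the largest absolute partial sum of the signs in $I$, taken in covariate order. Doob's inequality gives $EB_I^4\le C(n|I|)^2$, and so
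\begin{equation}\label{S}
ES_j^4\le C(n\log J)^2 .
\end{equation}

Now let $F(x)=f_0+\sum_jf_j(x_j)$, with $f_0$ constant, $f_j\in\cF_j$ centered, and $E|F|\le1$. Put $\sigma_j^2=Ef_j^2$. Then $|f_0|\le1$, and by independence every partial sum of the $f_j$ has $L_1$ norm at most 2. Piecewise linearity gives $\|f_j\|_\infty^2\le CJ\sigma_j^2$. A partial sum $U=\sum_{j\in\mathcal I}f_j$ with variance $v^2$ therefore has $EU^4\le3v^4+CJv^2\max_{\mathcal I}\sigma_j^2$. H\"older's inequality $v^6\le(E|U|)^2EU^4$ gives
\[
v^4\le12v^2+CJ\max_{j\in\mathcal I}\sigma_j^2 .
\]
Using all indices, we get $\sum_j\sigma_j^2\le CJ$. After the $J^2$ largest $\sigma_j$ are removed, the rest have $\sigma_j^2\le C/J$, and hence total variance at most $C$. Thus
\[
\Big|\sum_ie_iF(X_i)\Big|\le\Big|\sum_ie_i\Big|+CJ^{3/2}\max_jS_j+C\Big(\sum_jS_j^2\Big)^{1/2}.
\]
By (\ref{S}) and $d\le n$, the right side has mean $O(n^{9/10}\sqrt{\log n}+\sqrt{n\nu_n})=o(n)$.

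By symmetrization, the contraction inequality and homogeneity, uniformly over all additive $F$ with components in the $\cF_j$,
\[
\sum_i\xi_iF(X_i)\le o_p(n)E|F|,\qquad \sum_i\{\xi_iF(X_i)\}_-\ge\{c-o_p(1)\}\,nE|F| .
\]
Use $\min(1,x)\le x$ when $E|F|\le2/c$, and $\min(1,x)\le1-x_-$ otherwise. This gives $Q=o_p(n)$. \hfill$\square$

\medskip
{\bf Proof of Proposition 1.} An unbounded fit can gain about $\log n$ from a single failure, so we cannot simply ignore $o(n)$ subjects. Instead we build a matrix $q$, close to $p=p(\eta_0)$, that bounds the likelihood of all predictors at once.

Write $W=W(\eta_0)$. With high probability there are at least $cn$ survivors. Then $c/n\le p_{ki}\le C/n$ on every risk set. The error of the Breslow estimator at $\eta_0$, stopped when fewer than $cn$ subjects are at risk, is a martingale with variance $O(1/n)$. Hence
\begin{equation}\label{bres}
\max_i|W_i-\rho_iT_i|=o_p(1).
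\end{equation}
We also have
\begin{equation}\label{basic}
\ell(\hat\eta)\ge\ell(\eta_0)-o_p(n).
\end{equation}
This is immediate if the true parameter lies in $\Theta$. Otherwise $J\to\infty$, and we interpolate each $r_{0j}$ linearly on the grid. By A2 the variations of the $r_{0j}$ sum to at most $4K$. So we obtain a point of $\Theta$ whose predictor is bounded and lies within $O_p(n/J)$ of $\eta_0$ in $\ell_1$ norm. The partial derivatives of $\ell$ are bounded between the two predictors, which proves (\ref{basic}).

\emph{Step 1: column sums.} Fix a small $\epsilon>0$ and a unit vector $\omega\in\R^{d_z}$. The $o_p$ terms may depend on them, but $c$ and $C$ do not. Call a subject \emph{early} if $T_i\le\epsilon^2$ and \emph{late} otherwise. Define
\[
\mu(X)=E(Z\mid X,\chi=1),\qquad
a_i=\frac{E\{\rho_iT_iI(T_i\le\epsilon^2)\mid Z_i,X_i\}}{P(\chi_i=1\mid Z_i,X_i)}\le C\epsilon^2,
\]
\[
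h_i=\rho_iT_iI(T_i>\epsilon^2)+\chi_i\big[a_i+\epsilon\,\omega^T\{Z_i-\mu(X_i)\}\big],\qquad \xi_i=\delta_i-h_i .
\]
Then $h_i\ge0$, $E(\xi_i\mid X_i)=0$, and $\xi_i\le-c$ for survivors. Moreover
\[
E(\xi_iZ_i)=-\epsilon\Gamma\omega,\qquad \Gamma=E\big[\chi\{Z-\mu(X)\}\{Z-\mu(X)\}^T\big]\succeq cI,
\]
where the last bound uses A4.

Take $\theta$ from Lemma 2, and put $u_i=\theta_i\xi_i$ and
\[
w_i=\delta_i-u_i=(1-\theta_i)\delta_i+\theta_ih_i\ge0 .
\]
Since $\cA$ contains the constants, $\sum_iw_i=n_1$. For late subjects put $v_i=w_i/W_i$. By (\ref{bres}), $|v_i-1|\le C\epsilon+C\epsilon^{-2}\{1-\theta_i+o_p(1)\}$ uniformly in $i$. Therefore
\begin{equation}\label{v}
\sum_{\rm late}(v_i-1)^2\le C\epsilon^2n+o_p(n),\qquad \sum_{\rm early}w_i=o_p(n).
\end{equation}

\emph{Step 2: the first failures.} With $l$ ranging over the ranks of the early failures, we claim that
\begin{equation}\label{zeta}
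\zeta:=\max_l\frac1l\sum_{k\le l}w_{i(k)}=o_p(1).
\end{equation}
Condition on the covariates, on which subjects are early failures, and on all data of the other subjects. This fixes $\xi$, and hence $w$. The early failure times remain independent, with densities at most $C/\epsilon^2$. Their probability integral transforms $U_i$ are thus independent and uniform, with $U_i\le CT_i/\epsilon^2$.

Summing over early failures, $x^{-1}\sum_iw_iI(U_i\le x)$ is a martingale as $x$ decreases from 1. Doob's inequality and (\ref{v}) give
\[
\sup_{t>0}\ t^{-1}\sum_{\rm early}w_iI(T_i\le t)=o_p(n).
\]
Next, the function $G(t)=P(\delta=1,T\le t)$ is continuous and at least $ct$ on $[0,\tau]$. The values $G(T_{i(l)})$ can be realized as the lowest order statistics of $n$ independent uniform variables. Writing these as normalized sums of exponential variables shows that $\max_lnT_{i(l)}/l=O_p(1)$. The two bounds prove (\ref{zeta}).

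\emph{Step 3: the matrix.} For late $i$ put $q'_{ki}=p_{ki}v_i$. For an early failure $i(l)$, divide $w_{i(l)}$ equally among the rows $k$ with $l/2<k\le l$. Set all other entries to zero. Then $q'$ is supported on the risk sets and has column sums $w$.

The early columns contribute at most $(2/k)\sum_{l<2k}w_{i(l)}\le4\zeta$ to row $k$, where the sum is over early failures. By (\ref{v}), the row sums $s_k$ satisfy $s_k\le1+C\epsilon+o_p(1)$ uniformly. For late failures they also satisfy $s_k\ge1-C\epsilon-o_p(1)$. With high probability there are at most $C\epsilon^2n$ early failures. Hence
\[
\sum_k(1-s_k)^2\le C\epsilon^2n+o_p(n),\qquad\sum_k(1-s_k)=0 .
\]
Let $\mathcal H$ be the set of survivors with $v_i\ge1/2$, and put
\[
q_{ki}=q'_{ki}+(1-s_k)I(i\in\mathcal H)/|\mathcal H| .
\]
For small $\epsilon$, with high probability $|\mathcal H|\ge cn$ and $q\ge0$. The rows of $q$ sum to one, and its column sums are $w$.

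Write $\KL(q,p)=\sum_{k,i}\{q_{ki}\log(q_{ki}/p_{ki})-q_{ki}+p_{ki}\}$, with the sum over the risk sets. The late columns contribute at most
\[
\sum_k\sum_{\rm late}\frac{(q_{ki}-p_{ki})^2}{p_{ki}}\le C\sum_{\rm late}(v_i-1)^2+C\sum_k(1-s_k)^2 .
\]
The early columns contribute at most $\sum_{\rm early}W_i+\sum_lw_{i(l)}\log(Cn/l)$, with $l$ as in (\ref{zeta}). By summation by parts, the last sum is at most $\zeta\sum_{l\le n}\log(Cn/l)\le C\zeta n$. Altogether,
\begin{equation}\label{KL}
\KL(q,p)\le C\epsilon^2n+o_p(n).
\end{equation}

\emph{Step 4: conclusion.} The row and column sums of $q$ give, for every $\eta$,
\[
\ell(\eta)=\sum_{k,i}q_{ki}\log p_{ki}(\eta)+u^T\eta .
\]
With $\hat p=p(\hat\eta)$, it follows that
\[
\ell(\hat\eta)-\ell(\eta_0)=\KL(q,p)-\KL(q,\hat p)+u^T(\hat\eta-\eta_0).
\]
By Lemma 2, the inner product of $u$ with the fitted additive part is nonpositive. Since $\|u-\xi\|_1=o_p(n)$, its inner product with the true additive part is $o_p(n)$, and $\sum_iu_iZ_i=-n\epsilon\Gamma\omega+o_p(n)$. Thus (\ref{basic}) and (\ref{KL}) yield
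\[
n^{-1}\KL(q,\hat p)+\epsilon\,\omega^T\Gamma(\hat\beta-\beta_0)\le C\epsilon^2+o_p(1)\big(1+\|\hat\beta-\beta_0\|_2\big).
\]

Drop the first term and let $\omega$ run through the signed coordinate vectors. This gives $\|\hat\beta-\beta_0\|_2\le C\epsilon+o_p(1)$. As $\epsilon$ is arbitrary, $\hat\beta$ is consistent. The same display now gives $\KL(q,\hat p)\le C\epsilon^2n+o_p(n)$. Pinsker's inequality in each row and the Cauchy--Schwarz inequality yield $\sum_{k,i}|\hat p_{ki}-p_{ki}|\le C\epsilon n+o_p(n)$. With (\ref{bres}), this proves $D_n\to0$. \hfill$\square$

\subsection{Lower bound proofs}

{\bf Proof of Lemma 1.} The constants $c,C$ do not depend on $\alpha$, although the required size of $n$ may. Let $G\in\R^n$ be the sum of the rows of $\Psi$. Then
\begin{equation}\label{V}
2V(u)=\|\Psi u\|_1+G^Tu .
\end{equation}
We show that the first term dominates. Put $m=\lceil n^{9/10}\rceil$, and note that $m\log n=o(d_0)$ because $d_0\ge\alpha n/\log n$.

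\emph{Step 1: three bounds.} Let $\Psi_1$ consist of the $d_0$ rows with $k=1$. With high probability, for all $w\in\R^n$, all sets $S$ of subjects, and all $u$ with at most $m$ nonzero entries,
\begin{gather}
\|\Psi w\|_1\le C\|w\|_\infty\sqrt{nN(n+N)},\label{E1}\\
\|G\|_\infty\le\sqrt N\log n,\qquad \|G_S\|_2\le C(|S|/n)^{1/4}\sqrt{nN},\label{E2}\\
\|\Psi_1\|_{\rm op}\le C\sqrt{n+d_0},\qquad\|\Psi_1u\|_1\ge cd_0\|u\|_2 .\label{E3}
\end{gather}

For (\ref{E1}), it suffices to bound $a^T\Psi w$ over the $2^{n+N}$ pairs of sign vectors. By (\ref{psi}), this is a sum of independent centered terms, indexed by $(i,j)$, bounded by $Cn^{1/20}$ and with total variance at most $CnN$. Apply Bernstein's inequality and a union bound.

The same inequality gives the first part of (\ref{E2}), and also $EG_i^8\le CN^4$. The $G_i$ are independent, so $\sum_iG_i^4\le CnN^2$ with high probability. The second part follows by the Cauchy--Schwarz inequality.

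The entries of $\Psi_1$ are independent, centered and bounded by $C$, so the first part of (\ref{E3}) is the standard norm bound (Vershynin, 2018, Theorem 4.4.5). For a fixed unit vector $u$, the Paley--Zygmund inequality shows that each entry of $\Psi_1u$ exceeds $c$ in absolute value with probability at least $c$. Hence $\|\Psi_1u\|_1\ge cd_0$ except with probability $e^{-cd_0}$. The $m$-sparse unit vectors have a $1/n$-net of size $e^{O(m\log n)}=e^{o(d_0)}$. A union bound and the norm bound complete (\ref{E3}).

\emph{Step 2: nearly sparse vectors.} Write $u=u'+u''$, where $u'$ keeps the $m$ entries of largest absolute value. Suppose that $\|u''\|_2\le\|u\|_2/\log^2n$. By (\ref{E2}) and (\ref{E3}),
\[
\|\Psi u\|_1\ge cd_0\|u'\|_2-C\sqrt{d_0(n+d_0)}\,\|u''\|_2\ge cd_0\|u\|_2,
\]
\[
|G^Tu|\le\sqrt{mN}\,\|u\|_2\log n+C\sqrt{nN}\,\|u''\|_2=o(d_0)\|u\|_2 .
\]
So all such vectors satisfy
\begin{equation}\label{sparse}
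V(u)\ge cd_0\|u\|_2 .
\end{equation}

\emph{Step 3: spread vectors.} Every other vector is a positive multiple of an element of
\[
\cU=\{u:\ \|u''\|_2=\sqrt n,\ \|u\|_2\le\sqrt n\log^2n\}.
\]
On $\cU$ we have $\|u''\|_\infty\le n^{1/20}\log^2n$, and (\ref{E2}) gives $G^Tu'=o(n^{3/2})$ uniformly.

Fix $u\in\cU$ and let $Y_j=n^{-1/2}\sum_iu_i\psi_j(X_{ij})\in\R^L$. The function $\phi(y)=\prod_k(\cosh y_k)^{-1}$ is at least $e^{-\|y\|_1}$, and its third derivative in a direction $v$ is at most $C\|v\|_1^3$ in absolute value. For $i$ in the support of $u''$, replace the vectors $\psi_j(X_{ij})$ one at a time by centered Gaussian vectors with the same covariance. By Taylor's formula and (\ref{psi}), this changes $E\phi(Y_j)$ by at most
\[
Cn^{-3/2}\sum_i|u_i''|^3\,(n^{3/20}+L^3)\le n^{-1/4}.
\]

After the replacement, $Y_j$ is the sum of an $N(0,cI)$ vector and an independent vector. The expectation of $\phi$ is then at most
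\[
\Big[\sup_{x\in\R}E\{1/\cosh(x+N(0,c))\}\Big]^L\le e^{-c_1L}
\]
for some $c_1>0$. Since $1\le L\le\log n$, there is $c_0>0$, depending only on $K$, such that for large $n$
\[
Ee^{-\|Y_j\|_1}\le e^{-c_1L}+n^{-1/4}\le e^{-2c_0L}.
\]
The $Y_j$ are independent, so Markov's inequality gives
\[
P\big(\|\Psi u\|_1\le c_0N\sqrt n\big)\le e^{-c_0N}.
\]

Now let $\cU'\subset\cU$ be a nonrandom set that can be covered by $e^{c_0N/2}$ sets of $\ell_\infty$ diameter at most $h_\alpha=c\sqrt{\alpha/(1+\alpha)}$, with $c$ small. Choose one point of $\cU'$ in each covering set that meets it. A union bound over these points and (\ref{E1}) show that, with high probability,
\begin{equation}\label{net}
\|\Psi u\|_1\ge c_0N\sqrt n/2\quad\text{for all }u\in\cU'.
\end{equation}

\emph{Step 4: part (a).} Let $\alpha\ge1$, and use a grid of cubes of side $h_1\le h_\alpha$. There are $e^{o(n)}$ choices for the support of $u'$ and its cube. By comparing volumes, there are at most $e^{Cn}$ choices for the cube of $u''$. So (\ref{net}) holds with $\cU'=\cU$ when $\alpha$ is large. For large $\alpha$ we also have
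\[
|G^Tu|\le o(n^{3/2})+Cn\sqrt N\le c_0N\sqrt n/4 .
\]
By (\ref{V}), $V(u)\ge c_0N\sqrt n/8\ge c_0N\|u\|_2/(8\log^2n)$ on $\cU$. Homogeneity and (\ref{sparse}) give (a).

\emph{Step 5: part (b).} Fix $e$ and a small $\epsilon\le1/4$. Suppose that $\|u-e\|_1\le\epsilon^2n$. Then $|u_i-e_i|\le\epsilon$ outside a set $S$ of size $\lfloor\epsilon n\rfloor$, and so $\|u''\|_2\ge\sqrt n/2$. If Step 2 applies to $u$, then $\|u\|_2\ge\frac12\sqrt n\log^2n$, and (\ref{sparse}) gives $V(u)\ge n^{3/2}$.

Otherwise $\lambda u\in\cU'$ for some $\lambda\in(0,2]$. Here $\cU'$ is the set of $v\in\cU$ such that, for some $\lambda\in[0,2]$ and some $S$ of size $\lfloor\epsilon n\rfloor$, we have $|v_i-\lambda e_i|\le2\epsilon$ outside $S$.

To cover $\cU'$, specify $S$ and the support of $v'$. Then specify $\lambda$, the entries of $v'$ and the entries of $v''_S$ to precision $\epsilon$. Since $\|v''_S\|_2\le\sqrt n$, the last item has at most $(C\epsilon^{-3/2})^{\epsilon n}$ values. We obtain at most $\exp\{C\epsilon\log(1/\epsilon)n\}$ sets of diameter at most $5\epsilon$. So (\ref{net}) holds if $\epsilon$ is small in terms of $\alpha$ and $K$.

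By (\ref{E2}), every $v\in\cU'$ satisfies
\[
|G^Tv|\le2|G^Te|+2\epsilon\|G\|_1+3\sqrt n\,\|G_S\|_2+o(n^{3/2})\le2|G^Te|+C\epsilon^{1/4}n\sqrt N .
\]
As $E(G^Te)^2\le CnN$, the right side is at most $c_0N\sqrt n/4$ with high probability when $\epsilon$ is small. Then $V(u)=V(\lambda u)/\lambda\ge c_0N\sqrt n/16$. Thus (b) holds with $\gamma_1=\min(\epsilon^2,c_0\alpha/16)$. None of the probability bounds depends on $e$. \hfill$\square$

\medskip
{\bf Proof of Proposition 2.} Use the construction of Section 3 with $\alpha=c\kappa$. Put $\hat u=\delta-W(\hat\eta)$. Then $nD_n=\|M-\hat u\|_1$, so
\begin{equation}\label{D}
nD_n\ge\Phi(M)-n^{-1/2}V(\hat u).
\end{equation}

We first bound $\Phi(M)$ from below. Given the data, draw independent signs $e_i$ with means $c_2M_i/\mathrm{Var}(M_i\mid Z_i,X_i)$. This is possible for a small constant $c_2>0$. Given only the covariates, the $e_i$ are independent fair signs. Given the covariates and $e$, the mean of $M$ is $c_2e$.

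The function $\Phi$ is nonnegative, convex and positively homogeneous. Jensen's inequality and Lemma 1(b) therefore give, with high probability,
\[
E\{\Phi(M)\mid\text{covariates}\}\ge c_2E\{\Phi(e)\mid\text{covariates}\}\ge c_2\gamma_1n/2 .
\]
Since $\Phi$ is 1-Lipschitz in the $\ell_1$ norm, the bounded differences inequality shows that $\Phi(M)\ge c_2\gamma_1n/3$ with high probability.

We next bound $V(\hat u)$ from above. Choose $a\in[0,1]^N$ with $V(\hat u)=a^T\Psi\hat u$, and put $f=\Psi^Ta$. Its components $f_j=\sum_ka_{jk}\psi_{jk}$ lie in $\cF_j$ and are bounded by $Cn^{1/20}$. Hence $\|f\|_\infty=O(n^{21/20})$. The second derivative of $\ell$ in the direction $f$ is at least $-n\|f\|_\infty^2$. With $s=n^{-41/20}$, it follows that
\[
\ell(\hat\eta+sf)\ge\ell(\hat\eta)+sV(\hat u)-O(1/n).
\]

Put $\tilde r_j=\hat r_j+s\{f_j-f_j(0)\}$, with $f_j=0$ for $j>d_0$. Let $\vartheta=Csn^{1/20}/R$, which is zero when $R=\infty$. The point $(1-\vartheta)(\hat\beta,\tilde r)+\vartheta(\beta_0,0)$ lies in $\Theta$. At $(\beta_0,0)$ the log partial likelihood is at least $-Cn\log n$. As $\ell$ is concave and nonpositive,
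\[
\ell(\hat\eta)+1/n\ge\ell(\hat\eta+sf)-C\vartheta n\log n .
\]
The last two displays give $V(\hat u)=O(n^{21/20}\log n)=o(n^{3/2})$, uniformly over all fits. Now (\ref{D}) proves the proposition with $\gamma=c_2\gamma_1/4$. \hfill$\square$

\medskip
{\bf Proof of Proposition 3.} By (\ref{L}), Lemma 1(a) applies when $\kappa_0$ is large. The function $V$ is the support function of the compact convex set $\{\Psi^Ta:a\in[0,1]^N\}$. So with high probability this set contains the Euclidean ball of radius $n/\log^3n$ about the origin. Every $y$ then equals $\Psi^Ta$ for some $a$ with
\[
0\le a_{jk}\le n^{-1/2}\|y\|_\infty\log^3n .
\]
Take $f_j=\sum_ka_{jk}\psi_{jk}$ for $j\le d_0$, and $f_j=0$ otherwise. By (\ref{psi}), $\|f_j\|_\infty\le n^{-2/5}\|y\|_\infty$ for large $n$.

Finally, let $R=\infty$. For each fixed $\beta$, the predictors range over all of $\R^n$ up to an additive constant. The set of attainable values of $\ell$ is therefore the same for every $\beta$. \hfill$\square$

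\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014), Living on the edge: phase transitions in convex programs with random data, \emph{Information and Inference} 3.
\item Bellec, P. C. (2018), Sharp oracle inequalities for least squares estimators in shape restricted regression, \emph{Annals of Statistics} 46.
\item Chen, Y. and Samworth, R. J. (2016), Generalized additive and index models with shape constraints, \emph{Journal of the Royal Statistical Society B} 78.
\item Deng, G., Xu, G., Wang, X., Fu, Q. and Qin, J. (2021), Active-set algorithms based statistical inference for shape-restricted generalized additive Cox regression models, arXiv:2106.15735.
\item Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017), Convex hulls of random walks, hyperplane arrangements, and Weyl chambers, \emph{Geometric and Functional Analysis} 27.
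\item Lang, J., Liu, Y. and Qin, J. (2024), Efficient estimation of partially linear additive Cox models and variance estimation under shape restrictions, arXiv:2407.06532.
\item Oymak, S. and Tropp, J. A. (2018), Universality laws for randomized dimension reduction, with applications, \emph{Information and Inference} 7.
\item Rudelson, M. and Vershynin, R. (2008), The Littlewood--Offord problem and invertibility of random matrices, \emph{Advances in Mathematics} 218.
\item Sadhanala, V. and Tibshirani, R. J. (2019), Additive models with trend filtering, \emph{Annals of Statistics} 47.
\item Tikhomirov, K. and Youssef, P. (2017), When does a discrete-time random walk in $\R^n$ absorb the origin into its convex hull?, \emph{Annals of Probability} 45.
\item Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.
\item Zaslavsky, T. (1975), Facing up to arrangements: face-count formulas for partitions of space by hyperplanes, \emph{Memoirs of the American Mathematical Society} 154.
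\item Zhang, X., Zhou, H. and Ye, H. (2022), A modern theory for high-dimensional Cox regression models, arXiv:2204.01161.
\end{list}

\end{document}
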